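\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{Optimal Coalitions in Cournot Games with Uncertainty:\\
Sharp Rates for I.I.D.\ Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how efficient a Cournot market with concave inverse demand can be made
by partitioning $N$ firms with i.i.d.\ uncertain capacities into coalitions.
For symmetric capacities with a third moment, whose expected total exceeds the
demand at price zero, Zhang, Johari and Rajagopal obtained a welfare loss of
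$O(N^{-2/3})$ and an output loss of $O(N^{-1/2})$. Under the same hypotheses we
obtain $o(N^{-1})$ and $o(N^{-2/3})$, and we show that these exponents are best
possible. We then determine the smallest welfare loss over \emph{all}
partitions, with its leading constant, in four settings. With surplus capacity,
a light lower tail and a nonzero risk of shortfall, the loss has order
$(\log N/N)^2$ and groups of logarithmic size attain it. With surplus capacity
and a power lower tail of index $\alpha>1$, it has order
$N^{-2(\alpha-1)/(\alpha+1)}$. When expected capacity equals the demand at price
zero and the third moment is finite, it has order $(\log N/N)^{2/3}$. When
capacity is scarce, the variance is finite and the shortfall penalty exceeds the
price at expected capacity, it has order $N^{-1/2}$ and a bounded number of
groups attains it. In the first three settings we also determine the smallest
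output loss.
\end{abstract}

\begin{IEEEkeywords}
Cournot Games, Coalitions, Efficiency, Risk Pooling, Large Deviations,
Electricity Markets
\end{IEEEkeywords}

\section{Introduction}

In a \emph{Cournot game}, each firm selects a quantity, and the sum of these
quantities sets the price. A small firm barely moves the price, so a regulator
who cares about efficiency normally wants many small competitors.

This advice changes under \emph{production uncertainty}. A wind farm in a
day-ahead electricity market promises energy before it knows the weather, and
pays for whatever it fails to deliver. A coalition of farms can cover one
member's deficit with another's surplus, so it can promise more. It also has
more to gain from withholding supply. The regulator must therefore decide how
the firms should be grouped.

Zhang, Johari and Rajagopal~\cite{ZJR} formalized this question. They consider
$N$ i.i.d.\ firms in $K$ groups of equal size. Capacities are symmetric, have a
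third moment, and have an expected total $\mu$ larger than the demand $y_0$ at
price zero. Their main theorem states that the ratios of equilibrium welfare and
output to those of a central operator satisfy
\begin{equation}\label{eq:old}
r_W=1-O(1/K^2)-O(K/N),\qquad r_O=1-O(1/K)-O(K/N).
\end{equation}
Balancing the terms suggests groups of size $N^{2/3}$ for welfare and
$\sqrt N$ for output. These sizes optimize a bound. They leave open what the
best partition actually achieves, and whether unequal groups can help.

Our contributions are the following. \emph{First}, we prove a bound that holds
for every $N$ and every partition, with no independence, symmetry or higher
moments. Under the hypotheses of~\cite{ZJR}, it replaces $O(K/N)$ in
\eqref{eq:old} by $o((K/N)^2)$. \emph{Second}, we prove lower bounds on the loss
of arbitrary partitions of i.i.d.\ firms. For $\mu>y_0$ and light or power lower
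tails, the two bounds agree in the leading constant. In particular, for
nonnegative capacities with a nonzero risk of shortfall, groups of logarithmic
size are asymptotically optimal. \emph{Third}, we find the optimal welfare loss
when $\mu=y_0$ (given a third moment) and when the price at $\mu$ lies strictly
between zero and the unit penalty (given a second moment). The welfare bound in
\eqref{eq:old} fails in both cases. Table~\ref{tab} lists the orders.

\begin{table}[ht]
\centering
\caption{Smallest losses over all partitions of $N$ i.i.d.\ firms with
capacities distributed as $\xi/N$.}
\label{tab}
\begin{tabular}{llll}
\hline
Hypotheses & Welfare loss & Output loss & Result\\
\hline
$\mu>y_0$, symmetric, third moment & $O(N^{-2/3})$ & $O(N^{-1/2})$ & \cite{ZJR}\\
$\mu>y_0$, third moment & $o(N^{-1})$ & $o(N^{-2/3})$ & Cor.~\ref{cor:moment}\\
$\mu>y_0$, light lower tail, $\Pr(\xi<y_0)>0$ & $\Theta((\log N/N)^2)$
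 & $\Theta(\log N/N)$ & Thm.~\ref{thm:light}\\
$\mu>y_0$, power lower tail of index $\alpha>1$
 & $\Theta(N^{-2(\alpha-1)/(\alpha+1)})$ & $\Theta(N^{-(\alpha-1)/\alpha})$
 & Thm.~\ref{thm:power}\\
$\mu=y_0$, third moment & $\Theta((\log N/N)^{2/3})$
 & $\Theta((\log N/N)^{1/3})$ & Thm.~\ref{thm:crit}\\
$0<p(\mu)<1$, second moment & $\Theta(N^{-1/2})$ & not treated
 & Thm.~\ref{thm:scarce}\\
\hline
\end{tabular}
\end{table}

The efficiency of deterministic Cournot markets has a large literature. Johari
and Tsitsiklis~\cite{JT} give worst-case bounds, Guesnerie and Hart~\cite{GH}
study how fast the welfare loss vanishes in a large market, and
Amir~\cite{Amir} shows that under scale economies a finite number of firms
maximizes welfare. Yosha~\cite{Yosha} examines the tension between
diversification and competition among financial intermediaries. In inventory
theory, Eppen~\cite{Eppen} found the square-root law for the cost of pooled
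risk, and Bimpikis and Markakis~\cite{BM} showed that heavy tails alter it.
Eppen's law reappears in our analysis of scarce capacity.

The closest work is \cite{ZJR}, whose model and efficiency measures we adopt,
and we know of no later improvement of \eqref{eq:old}. A remark in the companion
paper~\cite{ZJR2} names $N^{1/3}$ as the best group size for output. It refers
to \cite{ZJR} for the proof, although the theorem quoted above leads to
$\sqrt N$. We find that $N^{1/3}$ is the correct order for a power tail of index
three. Our probabilistic tools are classical: Cram\'er's theorem~\cite{DZ}, the
truncation method and single-large-summand estimates of Fuk and
Nagaev~\cite{FN,Nagaev}, and the Berry--Esseen inequality~\cite{Petrov}. The new
ingredients are the equilibrium inequalities of Theorem~\ref{thm:bound} and
Lemma~\ref{lem:lower}, and the optimization over partitions.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:iid} gives the
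general bound and treats i.i.d.\ firms with surplus capacity.
Section~\ref{sec:scarce} removes the surplus. Section~\ref{sec:corr} extends the
logarithmic upper bounds to two classes of firms that are not i.i.d., and
Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Technical Preliminaries}\label{sec:model}

There are $N$ firms, and firm $i$ has random capacity $X_i$. Commitments are
made before capacities are observed. A total commitment $y$ sells at price
$p(y)$, production is free, and each undelivered unit incurs a penalty of $1$.
The next assumption is in force throughout and is equivalent to the one
in~\cite{ZJR}.

\begin{assumption}\label{as:p}
The function $p$ is concave and differentiable on $[0,\infty)$, with $p(0)>0$
and $p'(0)<0$.
\end{assumption}

Let $y_0$ be the unique zero of $p$ (denoted $y_{\max}$ in \cite{ZJR}), and put
\[
\beta(y)=-p'(y),\qquad b=\beta(y_0),\qquad
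U(y)=\int_0^y p(z)\,dz,\qquad U_0=U(y_0).
\]
The function $\beta$ is positive, continuous and nondecreasing. We write
$z^\pm=\max(\pm z,0)$, and $f\sim g$ when $f/g\to1$. Logarithms are natural.
The standard normal density and distribution function are $\phi$ and $\Phi$.
Asymptotic statements hold for fixed $p$ and a fixed capacity law.

\subsection{Coalitions}

Let $\mS_1,\dots,\mS_K$ partition the firms into nonempty groups, and let
$X(\mS_k)=\sum_{i\in\mS_k}X_i$. Group $k$ chooses $x_k\ge0$ and earns
\[
\pi_k=p\Big(\sum_l x_l\Big)x_k-\E\big[(x_k-X(\mS_k))^+\big].
\]
A partition is \emph{balanced} if its group sizes differ by at most one.

\begin{assumption}\label{as:X}
Each $X_i$ has a finite mean, and each $X(\mS_k)$ has no atoms.
\end{assumption}

\begin{proposition}[cf.\ \cite{ZJR}]\label{prop:NE}
Under Assumption~\ref{as:X} there is a unique pure Nash equilibrium. Its total
$Y=\sum_kx_k$ is at most $y_0$, and
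\begin{equation}\label{eq:foc}
p(Y)\le\beta(Y)x_k+\Pr(X(\mS_k)\le x_k),\quad
\text{with equality if }x_k>0.
\end{equation}
\end{proposition}

For completeness, Appendix~\ref{app:NE} gives the standard proof. The
equilibrium welfare is
\[
W=U(Y)-R,\qquad R=\sum_k\E\big[(x_k-X(\mS_k))^+\big].
\]

\subsection{The System Operator}

The operator pools all firms and obtains
\[
W^*=\max_{y\ge0}\Big\{U(y)-\E\Big[\Big(y-\sum_iX_i\Big)^+\Big]\Big\}
\]
at a unique output $y^*\le y_0$. Since the positive part is subadditive, every
partition satisfies
\begin{equation}\label{eq:chain}
W\le W^*\le U(y^*)\le U_0.
\end{equation}

\subsection{Efficiency Ratio}

\begin{definition}
The efficiency ratios of a partition are $r_W=W/W^*$ and $r_O=Y/y^*$. The
\emph{optimal losses} are
\[
L_W=\min(1-r_W),\qquad L_O=\min(1-r_O),
\]
where each minimum runs over all partitions of the $N$ firms. A sequence of
partitions \emph{attains} $L_W$ if $1-r_W\sim L_W$ as $N\to\infty$, and likewise
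for $L_O$.
\end{definition}

Wherever we use these ratios, $W^*$ and $y^*$ are positive for large $N$.

\section{Independent Firms}\label{sec:iid}

We start from an inequality that needs no independence. It separates market
power from uncertainty, and its uncertainty term is evaluated at the commitment
$y_0/K$ rather than at the unknown equilibrium.

\begin{theorem}\label{thm:bound}
Every partition into $K$ groups that satisfies Assumption~\ref{as:X} has
\begin{align}
U_0-W&\le\frac{b\,y_0^2}{2K^2}
+\sum_{k=1}^K\E\Big[\Big(\frac{y_0}{K}-X(\mS_k)\Big)^+\Big],\label{eq:upW}\\
y_0-Y&\le\frac{y_0}{K}
+\frac1{\beta(Y)}\max_k\Pr\Big(X(\mS_k)\le\frac{y_0}{K}\Big).\label{eq:upO}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:bound}. One may replace $\beta(Y)$ by the
constant $\beta(0)$. We now scale the firms as in \cite{ZJR}, but require only a
first moment.

\begin{assumption}\label{as:iid}
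$X_i=\xi_i/N$, where the $\xi_i$ are independent copies of an atomless random
variable $\xi$ with finite mean $\mu>0$.
\end{assumption}

\begin{corollary}\label{cor:moment}
Suppose Assumption~\ref{as:iid} holds, $\mu>y_0$, and
$\E[(\xi^-)^\alpha]<\infty$ for some $\alpha>1$. For balanced partitions into
$K$ groups, as $N/K\to\infty$,
\[
1-r_W\le O\Big(\frac1{K^2}\Big)+o\Big(\Big(\frac KN\Big)^{\alpha-1}\Big),
\qquad
1-r_O\le\frac1K+o\Big(\Big(\frac KN\Big)^{\alpha-1}\Big).
\]
Consequently $L_W=o(N^{-2(\alpha-1)/(\alpha+1)})$ and
$L_O=o(N^{-(\alpha-1)/\alpha})$.
\end{corollary}

The proof is in Appendix~\ref{app:moment}.

\begin{remark}
The hypotheses of \cite{ZJR} allow $\alpha=3$. Thus $L_W=o(N^{-1})$ and
$L_O=o(N^{-2/3})$ for \emph{every} law covered by their main theorem. Remark~2
of \cite{ZJR} describes the term $K/N$ as tight. The corollary shows that no
fixed law in their class makes it so as $N/K\to\infty$.
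\end{remark}

For lower bounds we must allow groups of any sizes. Under
Assumption~\ref{as:iid}, let $\bar\xi_n=(\xi_1+\dots+\xi_n)/n$ and
\[
F_n(a)=\Pr(\bar\xi_n\le a),\qquad
g_n(a)=\E[(a-\bar\xi_n)^+]=\int_{-\infty}^aF_n(u)\,du.
\]
Group $k$ has size $n_k$ and share $s_k=n_k/N$. We write its equilibrium
commitment as $x_k=s_ka_k$. Then
\begin{equation}\label{eq:scaled}
Y=\sum_ks_ka_k,\qquad R=\sum_ks_kg_{n_k}(a_k),\qquad
p(Y)\le\beta(Y)s_ka_k+F_{n_k}(a_k),
\end{equation}
with equality in the last relation when $a_k>0$. In particular,
\begin{equation}\label{eq:T}
n_ka_k\le T:=Np(Y)/\beta(Y)\quad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{as:iid}, every partition with $Y>0$ has the following
properties.
\begin{enumerate}
\item[(a)] Some group size $n$ satisfies $p(Y)\ge\beta(Y)Yn/N+F_n(Y)$.
\item[(b)] If $0<y<Y$ and $m\ge T/y$ is a positive integer, then
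$R\ge(Y-y)F_m(y)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lower}. Informally, a low price caps every
group's commitment through \eqref{eq:T}. The groups that commit much per member
must then be small, and small groups are risky.

\subsection{Light Tails}

The exponential moment condition in the next theorem holds for every
nonnegative capacity with finite mean, and also for Gaussian capacities.

\begin{theorem}\label{thm:light}
Suppose Assumption~\ref{as:iid} holds, $\mu>y_0$, $\Pr(\xi<y_0)>0$, and
$\E[e^{-\theta\xi}]<\infty$ for some $\theta>0$. Let
\[
I=\sup_{\theta\ge0}\big\{-\theta y_0-\log\E[e^{-\theta\xi}]\big\}.
\]
Then $0<I<\infty$, and
\begin{equation}\label{eq:light}
L_W\sim\frac{b\,y_0^2}{2U_0}\Big(\frac{2\log N}{IN}\Big)^2,\qquad
L_O\sim\frac{\log N}{IN}.
\end{equation}
Balanced partitions into $\lfloor IN/(2\log N)\rfloor$ and
$\lfloor IN/\log N\rfloor$ groups attain $L_W$ and $L_O$, respectively.
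\end{theorem}

The proof is in Appendix~\ref{app:light}. The two objectives call for group
sizes $2I^{-1}\log N$ and $I^{-1}\log N$, which differ only by a factor of two.
The condition $\Pr(\xi<y_0)>0$ excludes only the case where no equilibrium of
individual firms carries any risk.

\begin{example}
Take the instance of \cite[Example~1]{ZJR}: $p(y)=1-y$ and
$\xi\sim\mathcal N(1.1,1)$. Here $I=0.005$, so
$L_W\sim(400\log N/N)^2$ and $L_O\sim200\log N/N$. The constants are large
because the capacity margin is a tenth of a standard deviation. The size
$400\log N$ drops below $N^{2/3}$ only near $N=4\times10^5$. For moderate $N$
one should therefore use Theorem~\ref{thm:bound} directly.
\end{example}

\subsection{Power Tails}

The model of \cite{ZJR} allows negative capacities, and hence heavy lower tails.
For $\alpha>1$ and $\mu>y_0$, define
\[
H(a)=\Big(\frac a{\mu-a}\Big)^{\alpha-1},\qquad
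a^*=\max\{y_0,(2-\alpha)\mu\},\qquad
\Lambda=\frac{y_0}{a^*}H(a^*).
\]

\begin{theorem}\label{thm:power}
Suppose Assumption~\ref{as:iid} holds, $\mu>y_0$, and
$\Pr(\xi<-x)\sim cx^{-\alpha}$ as $x\to\infty$, where $c>0$ and $\alpha>1$. Let
\[
\tau=\Big(\frac{c\Lambda N^2}{b}\Big)^{1/(\alpha+1)},\qquad
n_O=\frac1{\mu-y_0}\Big(\frac{(\alpha-1)cN}{b\,y_0}\Big)^{1/\alpha}.
\]
Then
\[
L_W\sim\frac{\alpha+1}{\alpha-1}\cdot\frac{b\,\tau^2}{2U_0N^2},\qquad
L_O\sim\frac{\alpha}{\alpha-1}\cdot\frac{n_O}{N}.
\]
Balanced partitions into $K\sim N/n_O$ groups attain $L_O$. For welfare, take
$K\sim Ny_0/\tau$.
\begin{enumerate}
\item If $y_0\ge(2-\alpha)\mu$, in particular if $\alpha\ge2$, balanced
partitions into $K$ groups attain $L_W$.
\item If $y_0<(2-\alpha)\mu$, then $L_W$ is attained by $K-1$ groups of size
$\lfloor\tau/a^*\rfloor$ and one group containing all remaining firms. In this
case $H(y_0)>\Lambda$, and partitions into groups of equal size have loss at
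least $\big((H(y_0)/\Lambda)^{2/(\alpha+1)}-o(1)\big)L_W$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:power}. In the second case, an extra member
can bring more risk than cover to a small group. It is then better to collect a
fraction $1-y_0/a^*$ of the firms in a single large group.

\begin{remark}
A shifted Student law with $\alpha>3$ degrees of freedom satisfies the
hypotheses of both \cite{ZJR} and Theorem~\ref{thm:power}. Letting
$\alpha\downarrow3$ shows that neither exponent in $L_W=o(N^{-1})$ and
$L_O=o(N^{-2/3})$ can be improved for the class of \cite{ZJR}, even with unequal
groups.
\end{remark}

\section{Critical and Scarce Capacity}\label{sec:scarce}

The condition $\mu>y_0$ is presented in \cite{ZJR} as a convenience. The next
two theorems show that it matters. Without it, the loss of every partition can
be of larger order than the $N^{-2/3}$ that \eqref{eq:old} would give.

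\subsection{Critical Capacity}

\begin{theorem}\label{thm:crit}
Suppose Assumption~\ref{as:iid} holds, $\mu=y_0$, and $\E[|\xi|^3]<\infty$. Let
$\sigma^2$ be the variance of $\xi$, and let
\[
\delta_N=\Big(\frac{2\sigma^2\mu\log N}{3N}\Big)^{1/3}.
\]
Then $L_W\sim b\,\delta_N^2/(2U_0)$ and $L_O\sim\delta_N/\mu$. Balanced
partitions into $K\sim\mu/\delta_N$ groups attain both losses at once.
\end{theorem}

The proof is in Appendix~\ref{app:crit}.

\subsection{Scarce Capacity}

Now suppose that $\rho=p(\mu)$ lies in $(0,1)$. Expected capacity then sells at
a positive price, which is below the penalty. Put $\kappa=\mu\beta(\mu)$,
$z_\rho=\Phi^{-1}(\rho)$, and
\[
\psi(z)=\phi(z)+z(\Phi(z)-\rho),\qquad
h(s)=\begin{cases}
\sqrt s\;\psi\big(\Phi^{-1}(\rho-\kappa s)\big),&0\le s<\rho/\kappa,\\
+\infty,&s\ge\rho/\kappa.
\end{cases}
\]
Consider the following problem over shares:
\begin{equation}\label{eq:Gamma}
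\Gamma=\inf\Big\{\sum_{k=1}^Kh(s_k):\ K\ge1,\ s_k>0,\ \sum_{k=1}^Ks_k=1\Big\}.
\end{equation}

\begin{theorem}\label{thm:scarce}
Suppose Assumption~\ref{as:iid} holds, $0<p(\mu)<1$, and $\xi$ has finite
variance $\sigma^2$. Then \eqref{eq:Gamma} has a minimizer,
$\phi(z_\rho)<\Gamma<\infty$, and
\[
L_W\sim\frac{\sigma\,(\Gamma-\phi(z_\rho))}{U(\mu)\sqrt N}.
\]
Partitions into a fixed number of groups whose shares converge to a minimizer of
\eqref{eq:Gamma} attain $L_W$.
\end{theorem}

The proof is in Appendix~\ref{app:scarce}. A group with share below
$\rho/\kappa$ already wants to sell essentially all of its capacity. The number
of competitors therefore need not grow with $N$.

\begin{remark}
By \cite[Theorem~3]{ZJR}, an oligopsony with uncertain demand and price
$\hat p$ has the same payoffs and welfare as the oligopoly with $p=1-\hat p$.
Our results transfer through this identity. Since $\hat p(0)>0$ is assumed
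there, the condition $p(\mu)<1$ is automatic.
\end{remark}

\section{Correlated and Heterogeneous Firms}\label{sec:corr}

Theorem~\ref{thm:bound} involves only the law of each group's capacity.
Dependence between firms in different groups is therefore harmless.

\begin{corollary}\label{cor:graph}
Suppose each $NX_i$ has the law of a fixed $\xi$ satisfying the hypotheses of
Theorem~\ref{thm:light}. Suppose there is a graph on the firms, of maximum
degree $o(N/\log N)$, such that every set of pairwise nonadjacent firms has
mutually independent capacities. Then for each of the two expressions in
\eqref{eq:light}, some balanced partition has corresponding loss at most
$1+o(1)$ times that expression.
\end{corollary}

For bounded independent capacities, the laws need not be identical.

\begin{corollary}\label{cor:het}
Fix $B>0$ and $\mu>y_0$. Suppose the $X_i$ are independent and atomless, with
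$0\le X_i\le B/N$ and $\sum_i\E[X_i]\ge\mu$. Then a partition computed greedily
from the means alone has $1-r_W\le O((\log N/N)^2)$ and
$1-r_O\le O(\log N/N)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:ext}.

\section{Conclusion}\label{sec:con}

We determined the smallest welfare loss over all partitions of i.i.d.\ firms in
four settings. The answer depends strongly on the capacity margin. Under the
tail and price conditions of Theorems~\ref{thm:light}, \ref{thm:crit} and
\ref{thm:scarce}, the optimum is attained by groups of order $\log N$ with
surplus capacity, of order $N^{2/3}(\log N)^{1/3}$ at critical capacity, and of
order $N$ with scarce capacity. No single scaling rule for coalition size suits
all markets.

Two directions remain open. \emph{First}, we have not treated $p(\mu)\ge1$,
where the price at expected capacity is at least the penalty, or the output
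ratio under scarcity. \emph{Second}, our lower bounds require i.i.d.\ firms.
Sharp constants for heterogeneous firms, or for the common-shock model of
\cite{ZJR}, need further arguments.

\appendices

\section{Proof of Proposition~\ref{prop:NE}}\label{app:NE}

\begin{proof}
We use the aggregate-response argument of \cite{SY}. Each $\pi_k$ is concave and
differentiable in $x_k$, so \eqref{eq:foc} characterizes equilibria. Given
$y\ge0$, let $x_k(y)$ be the smallest $x\ge0$ with
$\beta(y)x+\Pr(X(\mS_k)\le x)\ge p(y)$. This function is continuous,
nonincreasing, and zero for $y\ge y_0$. Equilibria correspond to solutions of
$\sum_kx_k(y)=y$. There is exactly one solution, and it lies in $[0,y_0]$.
\end{proof}

In the remaining appendices we abbreviate
\[
P=p(Y),\qquad \beta=\beta(Y),\qquad \delta=y_0-Y,\qquad D=U_0-U(Y).
\]
Thus $U_0-W=D+R$. Since $\beta\le-p'\le b$ on $[Y,y_0]$,
\begin{equation}\label{eq:basic}
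\beta\delta\le P\le b\delta,\qquad \beta\delta^2/2\le D\le b\delta^2/2.
\end{equation}
In particular, $U_0-W\to0$ implies $\delta\to0$. Moreover, if $\delta\to0$, then
\begin{equation}\label{eq:DT}
\beta\to b,\qquad
D=(1+o(1))\frac{b\delta^2}{2}=(1+o(1))\frac{bT^2}{2N^2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
Let $C_k(x)=\E[(x-X(\mS_k))^+]$ and $\bar x=y_0/K$. By convexity and
\eqref{eq:foc},
\[
C_k(x_k)-C_k(\bar x)\le C_k'(x_k)(x_k-\bar x)\le(P-\beta x_k)(x_k-\bar x).
\]
The second step is an equality if $x_k>0$. If $x_k=0$, it holds because
$C_k'(0)\ge P$ and $x_k-\bar x<0$. Summing and using $\sum_kx_k^2\ge Y^2/K$
gives
\[
R\le\sum_kC_k(\bar x)-P\delta+\beta Y\delta/K.
\]
Concavity of $p$ gives $D\le P\delta-\beta\delta^2/2$. Hence
\[
D+R-\sum_kC_k(\bar x)\le\beta\Big(\frac{Y\delta}K-\frac{\delta^2}2\Big)
\le\frac{\beta Y^2}{2K^2}\le\frac{b\,y_0^2}{2K^2},
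\]
which is \eqref{eq:upW}. Next, some group has $x_k\le Y/K\le\bar x$. For this
group, $\beta\delta\le P\le\beta\bar x+\Pr(X(\mS_k)\le\bar x)$, which gives
\eqref{eq:upO}.
\end{proof}

We record two facts for use under Assumption~\ref{as:iid}. With $\nu=N/K$, the
uncertainty terms of group $k$ in \eqref{eq:upW} and \eqref{eq:upO} are
\begin{equation}\label{eq:terms}
s_k\,g_{n_k}(\nu y_0/n_k)\quad\text{and}\quad F_{n_k}(\nu y_0/n_k).
\end{equation}
Also, the operator may choose $y_0$, and its optimality condition gives
$p(y^*)\le F_N(y^*)$. Therefore
\begin{equation}\label{eq:operator}
0\le U_0-W^*\le g_N(y_0),\qquad 0\le y_0-y^*\le F_N(y_0)/\beta(0).
\end{equation}

\section{Proof of Corollary~\ref{cor:moment}}\label{app:moment}

The following estimates are of a classical kind~\cite{FN,Nagaev}. We prove them
because we assume nothing about the upper tail of $\xi$ beyond a finite mean.

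\begin{lemma}\label{lem:tail}
Fix $\eta>0$ and $\alpha>1$. The following hold as $n\to\infty$, uniformly in
$a\le\mu-\eta$.
\begin{enumerate}
\item[(a)] If $\E[(\xi^-)^\alpha]<\infty$, then
$F_n(a)=o(n^{1-\alpha}(\mu-a)^{-\alpha})$ and $g_n(a)=o(n^{1-\alpha})$.
\item[(b)] If $\Pr(\xi<-x)\sim cx^{-\alpha}$ with $c>0$, then
\[
F_n(a)\sim c\,n^{1-\alpha}(\mu-a)^{-\alpha},\qquad
g_n(a)\sim\frac c{\alpha-1}\big(n(\mu-a)\big)^{1-\alpha}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The claims on $g_n$ follow by integrating those on $F_n$. Put $V_i=\mu-\xi_i$
and $x=n(\mu-a)\ge\eta n$, so that $F_n(a)=\Pr(\sum_{i\le n}V_i\ge x)$. In both
cases $\E[(V_1^+)^\gamma]<\infty$ for some $\gamma\in(1,2]$. Set
\[
\eps=\frac{\gamma-1}{2\alpha},\qquad w=\eps x,\qquad
\lambda=\frac{(\gamma-1)\log w}{w},\qquad V'=\min(V_1,w),
\]
and let $\chi(u)=e^u-1-u$. For $u\le0$ we have $0\le\chi(u)\le|u|$, so dominated
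convergence gives $\E[\chi(\lambda V');V'<0]=o(\lambda)$ as $w\to\infty$. For
$u>0$ the ratio $\chi(u)/u^\gamma$ is increasing, so
\[
\E[\chi(\lambda V');V'\ge0]\le
\E[(V_1^+)^\gamma]\,w^{-\gamma}e^{\lambda w}=O(1/w)=o(\lambda).
\]
Since $\E[V']\le0$, it follows that $\E[e^{\lambda V'}]\le e^{o(\lambda)}$. By
Markov's inequality and $n\le x/\eta$, for large $n$,
\begin{equation}\label{eq:nojump}
\Pr\Big(\sum_iV_i\ge x,\ \max_iV_i\le w\Big)\le e^{-\lambda x/2}
=w^{-\alpha}=o(nx^{-\alpha}).
\end{equation}
In case (a), $\Pr(\max_iV_i>w)\le n\Pr(V_1>w)=o(nx^{-\alpha})$, and the claim
follows.

In case (b), let $Z=V_2+\dots+V_n$. By \eqref{eq:nojump} and Bonferroni's
inequalities,
\[
F_n(a)=n\Pr(V_1>w,\ V_1\ge x-Z)+O(n^2x^{-2\alpha})+o(nx^{-\alpha}).
\]
The middle term is $o(nx^{-\alpha})$ because $\alpha>1$. By the law of large
numbers, $Z/x\to0$ in probability, uniformly in $x\ge\eta n$. Given $Z$, the
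probability in the first term is at most $\Pr(V_1>w)=O(x^{-\alpha})$. For any
fixed $t\in(0,1)$, on the event $|Z|\le tx$ it lies between
$\Pr(V_1\ge(1+t)x)$ and $\Pr(V_1\ge(1-t)x)$. Letting $t\downarrow0$ shows that
the first term is $(1+o(1))cnx^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
In a balanced partition $|n_k-\nu|<1$, so $\nu y_0/n_k\to y_0<\mu$. By
\eqref{eq:terms} and Lemma~\ref{lem:tail}(a), the uncertainty terms in
\eqref{eq:upW} and \eqref{eq:upO} are both $o(\nu^{1-\alpha})$. We have
$1-r_O\le\delta/y_0$ and $1-r_W\le(U_0-W)/W^*$, and $W^*\to U_0$ by
\eqref{eq:operator}. This proves the displayed bounds.

For the last claim, take $\nu\sim tN^{2/(\alpha+1)}$ for welfare and
$\nu\sim tN^{1/\alpha}$ for output, with $t>0$ arbitrarily small. In the other
direction, $L_W\ge0$, and $L_O\ge1-y_0/y^*=-o(N^{1-\alpha})$ by
\eqref{eq:operator}.
\end{proof}

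\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Since $Y$ is a weighted average of the $a_k$, some group has $a_k\ge Y>0$. The
equality case of \eqref{eq:scaled} for this group gives (a).

For $n\le m$ we have $\E[\bar\xi_n\mid\bar\xi_m]=\bar\xi_m$. Jensen's inequality
therefore gives the well-known comparison
\begin{equation}\label{eq:mono}
g_n(a)\ge g_m(a)\qquad(n\le m).
\end{equation}
If $a_k>y$, then $n_k\le T/y\le m$ by \eqref{eq:T}. By \eqref{eq:mono} and the
convexity and nonnegativity of $g_m$,
\[
g_{n_k}(a_k)\ge F_m(y)(a_k-y).
\]
This inequality is trivial when $a_k\le y$. Multiplying by $s_k$ and summing
proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:light}}\label{app:light}

\begin{proof}
\emph{Upper bounds.} Let $M(\theta)=\E[e^{-\theta\xi}]$. The function
$-\theta y_0-\log M(\theta)$ is upper semicontinuous by Fatou's lemma. It
vanishes at $0$, with right derivative $\mu-y_0>0$, and it tends to $-\infty$
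because $\Pr(\xi<y_0)>0$. So it has a finite positive maximum $I$ at some
$\theta>0$. For a balanced partition,
\[
\E\big[e^{\theta N(y_0/K-X(\mS_k))}\big]=e^{\theta\nu y_0}M(\theta)^{n_k}
\le Ce^{-I\nu},\qquad C=\max\{M(\theta),1/M(\theta)\}.
\]
Using $\mathbf 1\{u\ge0\}\le e^u$, $u^+\le e^u$ and $K\le N$ in
Theorem~\ref{thm:bound}, we obtain
\[
U_0-W\le\frac{b\,y_0^2}{2K^2}+\frac C\theta e^{-I\nu},\qquad
\delta\le\frac{y_0}K+\frac C{\beta(0)}e^{-I\nu}.
\]
The two stated values of $K$ give $e^{-I\nu}\le N^{-2}$ and
$e^{-I\nu}\le N^{-1}$, respectively. The same exponential estimate with $K=1$
shows that the gaps in \eqref{eq:operator} are $O(e^{-IN})$. This proves the
upper bounds in \eqref{eq:light}.

\emph{Lower bounds.} Let
$I(y)=\sup_{\theta\ge0}\{-\theta y-\log M(\theta)\}$. This function is convex
and finite near $y_0$, hence continuous there. Cram\'er's theorem
\cite[Sec.~2.2]{DZ} states that $n^{-1}\log F_n(y)\to-I(y)$ for $y<\mu$. Fix
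$\eps>0$. For any $y\in(0,y_0)$ close enough to $y_0$, we have $I(y)<I+\eps$ and
$F_n(y)>0$ for all $n$. So there is $c_0>0$ with
\[
F_n(y)\ge c_0e^{-(I+\eps)n}\quad\text{for all }n\ge1.
\]

Consider partitions that maximize $Y$. By the upper bound,
$\delta=O(\log N/N)$, so eventually $Y>y$. Lemma~\ref{lem:lower}(a) and
\eqref{eq:basic} give a size $n$ with
\[
b\delta\ge\beta Yn/N+c_0e^{-(I+\eps)n}.
\]
The second term forces $n\ge(1-o(1))\log N/(I+\eps)$. The first term then gives
$\delta\ge(1-o(1))y_0\log N/((I+\eps)N)$.

Now consider partitions that maximize $W$. Here $D+R=O((\log N/N)^2)$, so
$Y\to y_0$. Lemma~\ref{lem:lower}(b) with $m=\lceil T/y\rceil$ forces
$m\ge(2-o(1))\log N/(I+\eps)$. Since $T\ge y(m-1)$, \eqref{eq:DT} gives
\[
U_0-W\ge D\ge(1-o(1))\frac{b\,y^2}2\Big(\frac{2\log N}{(I+\eps)N}\Big)^2.
\]
Let $y\uparrow y_0$ and then $\eps\downarrow0$. The gaps in \eqref{eq:operator}
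are negligible, so \eqref{eq:light} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

\begin{proof}
By Lemma~\ref{lem:tail}(b), the gaps in \eqref{eq:operator} are
$O(N^{1-\alpha})$. The claimed losses have orders $\tau^{1-\alpha}$ and
$n_O^{1-\alpha}$, and $\tau,n_O=o(N)$. It therefore suffices to find the
smallest values of $\delta$ and $U_0-W$.

\emph{Output.} Let
\[
f_O(n)=\frac{y_0n}N+\frac cb(\mu-y_0)^{-\alpha}n^{1-\alpha}.
\]
Its minimum over real $n>0$ is $f_O(n_O)=\frac\alpha{\alpha-1}y_0n_O/N$. For
balanced partitions with $\nu\sim n_O$, \eqref{eq:upO} and
Lemma~\ref{lem:tail}(b) first give $\delta\to0$, hence $\beta\to b$, and then
$\delta\le(1+o(1))f_O(n_O)$.

Conversely, take partitions that maximize $Y$, and the size $n$ from
Lemma~\ref{lem:lower}(a). We have $F_n(0)\le P\to0$, while $F_m(0)>0$ for each
fixed $m$. Hence $n\to\infty$. Lemma~\ref{lem:tail}(b) now gives
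$\delta\ge P/b\ge(1-o(1))f_O(n)\ge(1-o(1))f_O(n_O)$.

\emph{Welfare, upper bound.} Let
\[
f_W(t)=\frac{bt^2}{2N^2}+\frac{c\Lambda}{\alpha-1}t^{1-\alpha}.
\]
Its minimum over $t>0$ is
$f_W(\tau)=\frac{\alpha+1}{\alpha-1}\,b\tau^2/(2N^2)$. For the stated
partitions $\nu y_0\sim\tau$, so the first term of \eqref{eq:upW} is asymptotic
to $b\tau^2/(2N^2)$. In both cases, the groups of size $n_k\sim\tau/a^*$ have
total share tending to $y_0/a^*$, and each has
\[
g_{n_k}(\nu y_0/n_k)\sim\frac c{\alpha-1}\tau^{1-\alpha}H(a^*).
\]
In the second case the remaining group has $\Theta(N)$ members and contributes
$O(N^{1-\alpha})$. Thus $U_0-W\le(1+o(1))f_W(\tau)$.

\emph{A supporting line.} Let $\ell(a)=H(a^*)+H'(a^*)(a-a^*)$. We claim that
\begin{equation}\label{eq:line}
\ell(y_0)=\Lambda,\qquad \ell\le H\text{ on }[0,\mu).
\end{equation}
Differentiation gives $aH'(a)/H(a)=(\alpha-1)\mu/(\mu-a)$. Hence $\ell(0)\le0$,
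with equality when $a^*=(2-\alpha)\mu$. This gives $\ell(y_0)=\Lambda$ when
$a^*>y_0$, and the case $a^*=y_0$ is immediate. Next, $H''(a)$ has the sign of
$2a-(2-\alpha)\mu$. So $H$ is concave on $[0,u]$ and convex on $[u,\mu)$, where
$u=(2-\alpha)^+\mu/2\le a^*$. Convexity gives $H\ge\ell$ on $[u,\mu)$. The
inequality then holds at both ends of $[0,u]$, and concavity extends it to that
interval. This proves \eqref{eq:line}.

\emph{Welfare, lower bound.} Take any partitions with $U_0-W\to0$. Then
$Y\to y_0$. Also $T\to\infty$, since otherwise Lemma~\ref{lem:lower}(b), with
$y=y_0/2$ and a fixed $m$, would keep $R$ away from zero along a subsequence.
Fix $v\in(y_0,\mu)$ so close to $\mu$ that
\[
(\alpha-1)H(v)/(\mu-v)\ge H'(a^*),
\]
and put $A=cT^{1-\alpha}/(\alpha-1)$. All $o(1)$ terms below are uniform in $k$.

If $0<a_k\le v$, let $m=\lceil T/a_k\rceil$, which is at least $n_k$ by
\eqref{eq:T}. By \eqref{eq:mono} and Lemma~\ref{lem:tail}(b),
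\begin{equation}\label{eq:gH}
g_{n_k}(a_k)\ge g_m(a_k)=(1+o(1))A\,H(a_k).
\end{equation}
If $a_k>v$, let $m=\lceil T/v\rceil\ge n_k$. Using also the convexity of $g_m$,
\[
g_{n_k}(a_k)\ge g_m(v)+F_m(v)(a_k-v)
=(1+o(1))A\Big(H(v)+\frac{(\alpha-1)H(v)}{\mu-v}(a_k-v)\Big).
\]
By \eqref{eq:line} and the choice of $v$, both cases give
$g_{n_k}(a_k)\ge(1-o(1))A\,\ell(a_k)^+$. This also holds when $a_k=0$, since
$\ell(0)\le0$. As $\ell$ is affine, averaging with weights $s_k$ yields
\[
R\ge(1-o(1))A\,\ell(Y)=(1-o(1))A\Lambda.
\]
Together with \eqref{eq:DT}, this gives
$U_0-W\ge(1-o(1))f_W(T)\ge(1-o(1))f_W(\tau)$.

\emph{Equal sizes.} If all groups have the same size, uniqueness of the
equilibrium gives $a_k=Y$ for all $k$. Then \eqref{eq:gH} yields the same lower
bound with $H(y_0)$ in place of $\Lambda$. The minimum of $f_W$ is proportional
to $\Lambda^{2/(\alpha+1)}$, which gives the stated factor. Finally, $H(a)/a$ is
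strictly decreasing on $(0,(2-\alpha)\mu]$, so $H(y_0)>\Lambda$ when
$y_0<(2-\alpha)\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

\begin{proof}
We use the nonuniform Berry--Esseen inequality \cite[Ch.~V]{Petrov}. It states
that when the third moment is finite, there is a constant $C$ such that, for all
$n$ and $z$,
\begin{equation}\label{eq:BE}
\big|F_n(\mu-\sigma z/\sqrt n)-\Phi(-z)\big|\le\frac C{\sqrt n\,(1+|z|)^3}.
\end{equation}
For $z\ge1$ we have $\int_z^\infty\Phi(-u)\,du\le\Phi(-z)\le e^{-z^2/2}$.
Integrating \eqref{eq:BE} therefore gives
\begin{equation}\label{eq:gBE}
g_n(a)\le\frac\sigma{\sqrt n}\Big(F_n(a)+\frac{2C}{\sqrt n}\Big)
\qquad\text{for }a\le\mu-\sigma/\sqrt n.
\end{equation}

\emph{The operator.} At $y=\mu-\sigma\sqrt{\log N/N}$, \eqref{eq:BE} gives
$F_N(y)=O(N^{-1/2})=o(p(y))$. So $y^*\ge y$ for large $N$, and
$y_0-y^*=o(\delta_N)$. By \eqref{eq:gBE},
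\[
U_0-W^*\le b(\mu-y)^2/2+g_N(y)=O(\log N/N)=o(\delta_N^2).
\]
Thus we may again compare with $y_0$ and $U_0$.

\emph{Lower bounds.} It suffices to consider partitions with $\delta\to0$.
Lemma~\ref{lem:lower}(a) gives a size $n$ with
\[
n\le(1+o(1))N\delta/\mu,\qquad F_n(\mu-\delta)\le b\delta.
\]
For each fixed $m$, $F_m$ is continuous and $F_m(\mu)>0$. Hence $n\to\infty$,
and so $N\delta\to\infty$. With $z=\delta\sqrt n/\sigma$, \eqref{eq:BE} gives
\[
\Phi(-z)\le b\delta+C/\sqrt n=(b\sigma z+C)/\sqrt n.
\]
It follows that $z\to\infty$ and, on taking logarithms, that
$z^2\ge(1-o(1))\log n$. Since $(\log x)/x$ decreases for $x\ge e$,
\[
\delta^2\ge(1-o(1))\frac{\sigma^2\log n}n
\ge(1-o(1))\frac{\sigma^2\mu\log(N\delta)}{N\delta}.
\]
In particular $N\delta^3\to\infty$, so eventually
$\log(N\delta)\ge\frac23\log N$. Substituting this back gives
$\delta\ge(1-o(1))\delta_N$. By \eqref{eq:DT},
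$U_0-W\ge D\ge(1-o(1))b\delta_N^2/2$.

\emph{Upper bounds.} Take balanced partitions with $K\sim\mu/\delta_N$. Then
\[
\mu s_k\sim\delta_N,\qquad
n_k\delta_N^2/\sigma^2\sim\tfrac23\log N\sim\log n_k,
\]
and in particular $n_k^{-1/2}=o(\delta_N)$. Some group has $a_k\le Y$. For this
group, \eqref{eq:scaled} and \eqref{eq:basic} give
\[
\delta\le\mu s_k+F_{n_k}(\mu-\delta)/\beta(0).
\]
Suppose $\delta\ge(1+\eps)\delta_N$ along a subsequence, for some fixed
$\eps>0$. Then \eqref{eq:BE} gives
$F_{n_k}(\mu-\delta)=O(n_k^{-1/2})=o(\delta_N)$, which contradicts the last
display. Hence $\delta\le(1+o(1))\delta_N$.

It remains to show that $R=o(\delta_N^2)$. If $a_k>0$, then
$F_{n_k}(a_k)\le P=O(\delta_N)$. If $a_k=0$, Chebyshev's inequality gives
$F_{n_k}(a_k)=O(1/n_k)=O(\delta_N)$. Since
$F_n(\mu-\sigma/\sqrt n)\to\Phi(-1)>0$, the bound \eqref{eq:gBE} applies to
every group for large $N$. It gives
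$g_{n_k}(a_k)=O(\delta_N/\sqrt{n_k})=o(\delta_N^2)$, uniformly in $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:scarce}}\label{app:scarce}

\begin{proof}
\emph{The limit problem.} Since $\psi'=\Phi-\rho$, the function $\psi$ has its
unique minimum $\phi(z_\rho)$ at $z_\rho$, and $\psi(z)\to\infty$ as
$z\to-\infty$. So $h$ is continuous from $[0,1]$ to $[0,\infty]$, with $h(0)=0$.
Taking $K>\kappa/\rho$ equal shares shows that $\Gamma<\infty$.

Near zero, $h(s)/s$ is $s^{-1/2}$ times a smooth positive function, so it
decreases on some interval $(0,s_0]$. Merging two shares whose sum is at most
$s_0$ thus does not increase the objective. We may therefore assume that at most
one share is below $s_0/2$, so that $K\le1+2/s_0$. Compactness now gives a
minimizer. At a minimizer, $h(s_k)>\sqrt{s_k}\,\phi(z_\rho)\ge s_k\phi(z_\rho)$
for each $k$, whence $\Gamma>\phi(z_\rho)$.

\emph{A decomposition.} Define
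\begin{align*}
Q(y)&=U(\mu)+\rho(y-\mu)-U(y),\\
J_n(a)&=g_n(a)-\rho(a-\mu)
=\E\big[(1-\rho)(a-\bar\xi_n)^++\rho(\bar\xi_n-a)^+\big].
\end{align*}
Then $Q\ge0$, and $Q(y)\le b(y-\mu)^2/2$ on $[0,y_0]$. By \eqref{eq:scaled},
\begin{equation}\label{eq:decomp}
U(\mu)-W=Q(Y)+\sum_ks_kJ_{n_k}(a_k).
\end{equation}
If $n\to\infty$ and $\sqrt n(a-\mu)/\sigma\to z$, the central limit theorem and
uniform integrability give
\begin{equation}\label{eq:clt}
F_n(a)\to\Phi(z),\qquad \sqrt n\,J_n(a)\to\sigma\psi(z).
\end{equation}
The quantity $\E|\bar\xi_n-a|$ is at least $|a-\mu|$, and at least
$\E|\bar\xi_n-\mu|-|a-\mu|$. Moreover, $\sqrt n\,\E|\bar\xi_n-\mu|$ is positive
for each $n$ and has a positive limit. So for some $c_1>0$,
\begin{equation}\label{eq:coerce}
J_n(a)\ge c_1\big(n^{-1/2}+|a-\mu|\big)\quad\text{for all }n\text{ and }a.
\end{equation}

\emph{The operator.} We have $U(\mu)-W^*=\min_{y\ge0}\{Q(y)+J_N(y)\}$. The
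choice $y=\mu+\sigma z_\rho/\sqrt N$ bounds this by
$(\sigma\phi(z_\rho)+o(1))/\sqrt N$. By \eqref{eq:coerce}, $\sqrt N(y^*-\mu)$ is
then bounded. Applying \eqref{eq:clt} along convergent subsequences gives
\begin{equation}\label{eq:opscarce}
\sqrt N\,(U(\mu)-W^*)\to\sigma\phi(z_\rho).
\end{equation}

\emph{Upper bound.} Fix a minimizer $(\bar s_1,\dots,\bar s_K)$, so that
$\kappa\bar s_k<\rho$ for all $k$, and let $s_k\to\bar s_k$. We first show that
$Y\to\mu$. Suppose $Y\to\bar y$ along a subsequence. If $\bar y>\mu$, a group
with $a_k\ge Y$ has $P\ge F_{n_k}(a_k)\to1$, contradicting
$p(\bar y)<\rho<1$. If $\bar y<\mu$, a group with $a_k\le Y$ has
$F_{n_k}(a_k)\to0$. Then \eqref{eq:scaled} gives
$p(\bar y)\le\kappa\max_k\bar s_k<\rho$, again a contradiction.

Thus $Y\to\mu$ and $P\to\rho$. Fix $k$ and $\eps>0$. If $a_k\ge\mu+\eps$
infinitely often, \eqref{eq:scaled} gives $\rho\ge1$. If $a_k\le\mu-\eps$
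infinitely often, it gives $\rho\le\kappa\bar s_k$. Both are false, so
$a_k\to\mu$. Equality in \eqref{eq:scaled} now gives
$F_{n_k}(a_k)\to\rho-\kappa\bar s_k$. Convergence in the central limit theorem
is uniform, so
\[
\sqrt{n_k}\,(a_k-\mu)/\sigma\to\Phi^{-1}(\rho-\kappa\bar s_k).
\]
Hence $Y-\mu=O(N^{-1/2})$ and $Q(Y)=O(1/N)$. By \eqref{eq:decomp} and
\eqref{eq:clt}, $\sqrt N\,(U(\mu)-W)\to\sigma\Gamma$.

\emph{Lower bound.} Take partitions that maximize $W$, along a subsequence
realizing $\liminf\sqrt N\,(U(\mu)-W)$. The upper bound, \eqref{eq:decomp} and
\eqref{eq:coerce} give a constant $C$ with
\begin{equation}\label{eq:tight}
\sum_k\sqrt{s_k}+\sqrt N\sum_ks_k|a_k-\mu|\le C.
\end{equation}
In particular $Y\to\mu$. List the shares in decreasing order, padded with zeros,
and pass to a subsequence on which $s_k\to\bar s_k$ for every $k$. Since
$s_j\le1/j$,
\[
\sum_{k>j}s_k\le\sqrt{s_j}\sum_k\sqrt{s_k}\le C/\sqrt j.
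\]
Therefore $\sum_k\bar s_k=1$.

When $\bar s_k>0$, \eqref{eq:tight} shows that $\sqrt{n_k}(a_k-\mu)/\sigma$ is
bounded. By a diagonal argument we may assume that it converges to some $z_k$,
for all such $k$. Then $a_k\to\mu>0$, and equality in \eqref{eq:scaled} gives
$\Phi(z_k)=\rho-\kappa\bar s_k$. All terms in \eqref{eq:decomp} are nonnegative,
so \eqref{eq:clt} yields, for every $j$,
\[
\liminf\sqrt N\,(U(\mu)-W)\ge\sigma\sum_{k\le j}h(\bar s_k)
\ge\sigma\Gamma-\sigma h\Big(\sum_{k>j}\bar s_k\Big).
\]
The second inequality is the definition of $\Gamma$. The last term vanishes as
$j\to\infty$. Combining the two bounds with \eqref{eq:opscarce}, and dividing by
$W^*\to U(\mu)$, proves the theorem.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:graph} and \ref{cor:het}}\label{app:ext}

By \eqref{eq:chain}, a partition with $W>0$ has $1-r_W\le(U_0-W)/U_0$ and
$1-r_O\le\delta/y_0$. So it suffices to bound $U_0-W$ and $\delta$.

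\begin{proof}[Proof of Corollary~\ref{cor:graph}]
The Hajnal--Szemer\'edi theorem~\cite{HS} states that the vertices of a graph
with maximum degree less than $K$ can be split into $K$ independent sets whose
sizes differ by at most one. For large $N$ it applies to both values of $K$ in
Theorem~\ref{thm:light}. Each resulting group consists of i.i.d.\ firms, so the
upper bounds on $U_0-W$ and $\delta$ in Appendix~\ref{app:light} hold unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:het}]
Put $\mu'=(\mu+y_0)/2$, $\eps=1-y_0/\mu'$, $\theta=\eps N/B$ and
$K=\lfloor\eps^2\mu'N/(4B\log N)\rfloor$. Assign the firms one at a time, each
to a group of currently smallest expected capacity. The final group means differ
by at most $B/N$. For large $N$, each is therefore at least
$\mu/K-B/N\ge\mu'/K$. Since $0\le\theta X_i\le\eps$ and
$e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have
$\E[e^{-\theta X_i}]\le\exp(-\theta(1-\eps/2)\E[X_i])$. Hence
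\[
\E\big[e^{\theta(y_0/K-X(\mS_k))}\big]
\le\exp\Big(-\frac{\theta\eps\mu'}{2K}\Big)\le N^{-2}.
\]
As $K/\theta=O(1)$, both uncertainty terms in Theorem~\ref{thm:bound} are
$O(N^{-2})$, and the claim follows.
\end{proof}

\end{document}
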